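\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\grad}{\operatorname{grad}}

\begin{document}

\title{Global optimization on the sphere\\with randomly oriented constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study optimization on manifolds under inequality constraints, when the cost and the constraint functions are arbitrary and only the direction of each inequality is random. The basic example is a quadratic cost on the sphere with sign constraints. It includes non-negative PCA and is NP-hard to approximate within a constant additive error. We prove that choosing the signs with a fair coin removes this hardness. For every quadratic cost of norm at most one, a local search with restarts finds a feasible point within $\epsilon$ of the global minimum, with probability $1-\delta$, in $(2/\delta)^{C(\epsilon)}n^{O(1)}$ operations on real numbers. If the coin has any fixed bias, the problem remains NP-hard. The scheme extends to arbitrary linear inequalities, with a tolerance on feasibility. To our knowledge, earlier global guarantees for these problems require a specific noise model, a strong signal, low rank or few faces. The proof combines an exact count of local minimizers, valid on any manifold, with a structure lemma for weighted families of sets. The count also shows that non-negative PCA has fewer than two local maximizers on average over the signs, for almost every matrix.
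\end{abstract}

\section{Introduction}

Let $\calM$ be a Riemannian manifold and let $f,g_1,\dots,g_m\colon\calM\to\R$ be twice continuously differentiable. Each sign vector $\sigma\in\{\pm1\}^m$ defines a problem:
\begin{equation}\label{eq:icp}
\begin{aligned}
&\min_{x} && f(x)\\
&\text{subject to} && x\in\calM,\\
&&& \sigma_i g_i(x)\geq 0 \text{ for } i\in[m]=\{1,\dots,m\}.
\end{aligned}
\end{equation}
Liu and Boumal~\cite{LB} extend augmented Lagrangian and exact penalty methods to such problems. Their global convergence result requires each subproblem to be solved almost to global optimality. They point out that this is hard in general, and that local solvers nevertheless tend to do well. This leaves a basic question. If a problem on a manifold is easy, how often do extra inequality constraints make it hard?

The simplest case already shows the difficulty. For a symmetric matrix $A$, a vector $b$ and $1\le m\le n$, consider
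\begin{equation}\label{eq:qp}
\begin{aligned}
&\min_{x\in\R^n} && f(x)=\tfrac12x^TAx+b^Tx\\
&\text{subject to} && \|x\|=1,\quad \sigma_ix_i\geq0 \text{ for } i\in[m].
\end{aligned}
\end{equation}
Without the inequalities, this is an eigenvalue or trust-region problem. With them, it contains non-negative principal component analysis (PCA), one of the test problems of~\cite{LB}. It is then NP-hard to reach an additive error $\epsilon(\|A\|+\|b\|)$ for some constant $\epsilon>0$.

In this paper, an adversary chooses the cost and the constraint functions, and the signs $\sigma$ are then drawn at random. This is the sign-invariant model from the average-case analysis of the simplex method. It leaves the adversary much freedom. For non-negative PCA, it amounts to replacing a worst-case matrix $Z$ by $\operatorname{diag}(\sigma)Z\operatorname{diag}(\sigma)$. This changes neither the spectrum nor the magnitude of any entry, and it uses only $n$ random bits.

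\subsection{Contributions}

Our main result is a polynomial-time approximation scheme for~\eqref{eq:qp} in this model (Theorem~\ref{thm:main}). For every $A$ and $b$, it returns an exactly feasible point whose cost exceeds the global minimum by at most $\epsilon(\|A\|+\|b\|)$, with probability $1-\delta$. For fixed $\epsilon$, its running time is polynomial in both $n$ and $1/\delta$. Corollary~\ref{cor:linear} extends it to any quadratic program on a sphere or a ball with randomly oriented linear inequalities. The symmetry of the signs is essential: if each equals $+1$ with a fixed probability $p\neq1/2$, the problem is again NP-hard to approximate (Theorem~\ref{thm:hard}).

We also describe what a single run of a local solver achieves. On any manifold, under a regularity condition, the $2^m$ problems~\eqref{eq:icp} together have the same local minimizers as $2^m$ equality-constrained problems (Proposition~\ref{prop:count}). For non-negative PCA, this identifies the values of all local maximizers with top eigenvalues of random principal submatrices. If the corresponding eigenvectors are delocalized, then for most signs every local maximizer is nearly global (Proposition~\ref{prop:pca}).

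The count is in Section~\ref{sec:count}, the approximation scheme in Section~\ref{sec:scheme}, and the applications and the lower bound in Section~\ref{sec:app}. The longer proofs are in the appendices.

\subsection{Related literature}

Yang et al.~\cite{YZS} give optimality conditions for~\eqref{eq:icp}. Many algorithms have followed~\cite{LB}; see~\cite{OOT,Birgin,Tang} and the references therein. Their guarantees for nonconvex problems concern stationarity and local rates.

Adler and Berenguer~\cite{AB} and May and Smith~\cite{MS} study linear programs and polytopes with randomly oriented constraints. Adler and Megiddo~\cite{AM} and Todd~\cite{Todd} bound the expected number of pivots in this model, the latter also for linear complementarity problems. The double counting in Proposition~\ref{prop:count} is borrowed from this line of work. For Gaussian fields on cones, Takemura and Kuriki~\cite{TK} count critical points face by face. These arguments do not produce a global minimizer of a nonconvex program.

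Mart\'inez~\cite{Martinez} shows that a quadratic has at most one non-global local minimizer on a sphere. Bienstock and Michalka~\cite{BM} solve trust-region problems with linear inequalities when polynomially many faces meet the ball. Vavasis~\cite{Vavasis} approximates quadratic programs with a fixed number of negative eigenvalues. For non-negative PCA, Asteris et al.~\cite{APD} exploit spectral decay, and Han et al.~\cite{HLL} study structured polynomially solvable cases. Projected power methods are analyzed in~\cite{DMR,YN} as estimators of a sufficiently strong signal.

Closest to our main result, Montanari and Richard~\cite{MR} show that approximate message passing solves non-negative PCA to any fixed accuracy when the noise is Gaussian. Their model allows a planted non-negative spike, which ours does not. Without a spike, their matrices are one example of a sign-invariant law, and Theorem~\ref{thm:main} covers all such laws. Bandeira et al.~\cite{BKW} prove that the standard semidefinite relaxation has a constant gap for Gaussian matrices. They also give evidence that no efficient certificate does better. One should therefore not expect a proof of Theorem~\ref{thm:main} by convex relaxation.

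Our structure lemma (Lemma~\ref{lem:structure}) is in the spirit of Friedgut's junta theorem~\cite{Friedgut} and of Park and Pham's theorem on selector processes~\cite{PP}. We prove the form we need from two classical inequalities. Our local search moves outward through the ball, as does Subag's algorithm for spherical spin glasses~\cite{Subag}.

\section{Preliminaries and notations}

Norms are Euclidean for vectors and spectral for matrices. For $F\subseteq[n]$, the space $\R^F$ consists of the vectors supported in $F$, and $(x)_F$ is the projection of $x$ onto it. We write $\mu$ for the uniform probability measure, both on sign vectors and on subsets of $[m]$. For $w\in\R^m$ and $U\subseteq[m]$, let $w(U)=\sum_{i\in U}w_i$.

Running times count operations on real numbers. Drawing a uniform or Gaussian number and finding the real roots of a univariate polynomial are regarded as operations.

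\subsection{Faces and optimality conditions}

Let $\Omega_\sigma$ be the feasible set of~\eqref{eq:icp} and $f_\sigma^*$ its optimal value. For $S\subseteq[m]$, the \emph{face} $\calM_S$ is obtained by dropping the constraints in $S$ and turning the others into equalities:
\[
\calM_S=\{x\in\calM: g_i(x)=0\text{ for all } i\in[m]\setminus S\}.
\]
It does not depend on $\sigma$. Following~\cite[Def.~3.3]{LB}, a point satisfies the \emph{weak second-order necessary conditions} (WSONC) if it is a KKT point and the Hessian of the Lagrangian is positive semidefinite on the orthogonal complement of the active gradients. When those gradients are linearly independent, local minimizers satisfy WSONC. Conversely, if the active multipliers are positive and the Hessian is positive definite on that subspace, the point is a strict local minimizer~\cite[Thms.~4.1--4.3]{YZS}.

\begin{definition}[Regularity]
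The data $(f,g_1,\dots,g_m)$ are \emph{regular} if the following hold for each $S\subseteq[m]$. The gradients $\grad g_i$, $i\notin S$, are linearly independent at each point of $\calM_S$. Every critical point $x$ of $f|_{\calM_S}$ is nondegenerate, has no zero Lagrange multiplier, and satisfies $g_i(x)\neq0$ for all $i\in S$.
\end{definition}

For problem~\eqref{eq:qp}, put $\bar S=S\cup\{m+1,\dots,n\}$. Then $\calM_S$ is the unit sphere of $\R^{\bar S}$.

\subsection{Two inequalities on the discrete cube}

For a nonempty family $\calF$ of subsets of $[m]$, the convex distance from a set $R$ to $\calF$ is
\[
d(R,\calF)=\sup_{w\geq0,\ \|w\|\le1}\ \min_{S'\in\calF}w(R\,\triangle\,S').
\]

\begin{proposition}[\cite{Talagrand}, Theorem 4.1.1]\label{prop:tal}
If $R$ is uniform, then $\E\exp(d(R,\calF)^2/4)\le1/\mu(\calF)$.
\end{proposition}

\begin{proposition}[Two-function hypercontractivity, \cite{OD}, Section 10.1]\label{prop:hyp}
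Let $S$ be uniform. Obtain $R$ from $S$ by changing the membership of each element independently with probability $\gamma\le1/2$. For any two families $\mathcal E$ and $\mathcal G$,
\[
\Prob(S\in\mathcal E,\ R\in\mathcal G)\le\big(\mu(\mathcal E)\mu(\mathcal G)\big)^{1/(2-2\gamma)}.
\]
\end{proposition}

\section{Counting local minimizers}\label{sec:count}

On average over their orientations, inequality constraints create as many local minimizers as equality constraints do.

\begin{proposition}\label{prop:count}
Suppose the data are regular. A point satisfies WSONC for~\eqref{eq:icp} if and only if it is a local minimizer. Furthermore,
\begin{equation}\label{eq:count}
\bigsqcup_{\sigma\in\{\pm1\}^m}\{\text{local minimizers of $f$ on }\Omega_\sigma\}=\bigsqcup_{S\subseteq[m]}\{\text{local minimizers of $f$ on }\calM_S\},
\end{equation}
where both sides are disjoint unions of subsets of $\calM$.
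\end{proposition}
\begin{proof}
A local minimizer on $\Omega_\sigma$ satisfies WSONC. Let $x$ satisfy WSONC and let $S$ be its set of inactive constraints. Then $x$ is a critical point of $f|_{\calM_S}$ with positive semidefinite Hessian. By nondegeneracy, it is a local minimizer on $\calM_S$.

Conversely, let $x$ be a local minimizer on $\calM_S$, and write $\grad f(x)=\sum_{i\notin S}\gamma_i\grad g_i(x)$. By regularity, $x$ determines $S$. It is a KKT point for exactly one $\sigma$, namely $\sigma_i=\operatorname{sign}g_i(x)$ for $i\in S$ and $\sigma_i=\operatorname{sign}\gamma_i$ for $i\notin S$. For this $\sigma$, the active multipliers are positive and the Hessian is positive definite on the tangent space of $\calM_S$. Hence $x$ is a local minimizer on $\Omega_\sigma$.
\end{proof}

The identity can have consequences for every orientation. Suppose that $\calM$ is compact and each face has exactly one local minimizer. Each $\Omega_\sigma$ contains $\calM_\emptyset$, so it has at least one local minimizer. By~\eqref{eq:count}, it has exactly one. On the sphere, this argument falls short by a factor of two.

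\begin{proposition}\label{prop:sphere}
The data of~\eqref{eq:qp} are regular for every $A$ and almost every $b$. They are also regular for $b=0$ and almost every $A$. For regular data, each face has at most two local minimizers.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:sphere}.
\end{proof}

Thus~\eqref{eq:qp} has at most two local minimizers on average. This does not yet give an algorithm: the count says nothing about their basins of attraction, and their values may be far apart. For example, take $n=m=2$, $b=0$, $A_{11}=-0.9$ and $A_{12}=A_{22}=-0.1$. Whenever $\sigma_1\ne\sigma_2$, both feasible coordinate vectors are strict local minimizers, and their costs differ by $0.4$.

\section{An approximation scheme on the sphere}\label{sec:scheme}

\begin{theorem}\label{thm:main}
Let $\epsilon,\delta\in(0,1/2]$. Fix any $A$ and $b$ with $\|A\|+\|b\|\le1$, and draw $\sigma$ uniformly. Algorithm~\ref{alg:scheme} returns a feasible point $x$ of~\eqref{eq:qp} such that
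\[
\Prob\big(f(x)\le f^*_\sigma+\epsilon\big)\geq1-\delta,
\]
where the probability is over $\sigma$ and the random choices of the algorithm. It uses at most $(2/\delta)^{C(\epsilon)}n^{O(1)}$ operations. Here $C(\epsilon)=\epsilon^{-O(1/\epsilon)}$, and the exponent of $n$ is an absolute constant.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}, which combines Proposition~\ref{prop:local} and Lemma~\ref{lem:structure} below.
\end{proof}

The scheme freezes a few coordinates and runs a local search on the others. We first show that the search succeeds if nearly every face contains a good completion of the frozen coordinates. We then show that suitable coordinates, and values for them, can be read off a local minimizer on a random face.

In the rest of this section, $1/\theta\geq12$ is an integer, $\|A\|\le1$ and $\|A\|+\|b\|\le2$. In particular, $f$ is $2$-Lipschitz on the unit ball.

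\subsection{Local search with an anchor}

An \emph{anchor} is a pair $(H,a)$ with $H\subseteq[m]$, $a\in\R^H$ and $\|a\|\le1$. We search over points $a+y$ with $y\in\R^J$, where $J=[n]\setminus H$. To avoid the second local minimizer on each face, we handle the norm constraint through the Lagrangian
\[
L_t(x)=f(x)+\tfrac t2(\|x\|^2-1).
\]
This function is quadratic, so its local minimizers on an affine subspace are global. Algorithm~\ref{alg:local} lowers the multiplier $t$ in rounds, and stops if the iterate reaches the sphere. Each round takes projected gradient steps and negative curvature steps for
\[
\phi_t(y)=\tfrac\theta5L_t(a+y)+h^Ty,\qquad y\in\R^J,
\]
where $h$ is a small random vector. We write $\Pi$ for the projection onto the cone of vectors $y\in\R^J$ with $\sigma_iy_i\geq0$ for all $i\in[m]\setminus H$.

\begin{algorithm}[t]
\caption{Anchored local search}\label{alg:local}
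\KwIn{Data $A,b,\sigma$, accuracy $\theta$, anchor $(H,a)$.}
Set $s=\theta^2/(40\sqrt n)$, $\zeta=(s/(40n))^3$ and $y=0$\;
Draw $h\sim\mathcal N(0,s^2I)$ in $\R^J$. If $\|h\|>\theta^2/20$, return $\sigma_1e_1$\;
\For{$t=3/\theta,\ 3/\theta-\theta,\ \dots,\ -4$}{
\While{true}{
$d=\Pi(y-\nabla\phi_t(y))-y$\;
\If{$\|d\|<\zeta$}{
$S=\{i\in[m]\setminus H:|y_i|>\zeta\}$\;
If $(\nabla^2\phi_t)_{\bar S\bar S}\succeq-\zeta I$, leave the while loop: \emph{the round ends on $S$}\;
Let $d\in\R^{\bar S}$ be a bottom eigenvector of $(\nabla^2\phi_t)_{\bar S\bar S}$ with $\|d\|=\zeta$ and $d^T\nabla\phi_t(y)\le0$\;
}
If $\|a+y+d\|>1$, return the last point of the segment from $a+y$ to $a+y+d$ that lies in the unit ball\;
$y\leftarrow y+d$\;
}
}
Return $(a+y)/\|a+y\|$, or $\sigma_1e_1$ if $a+y=0$\;
\end{algorithm}

The output is a unit vector. It is feasible whenever $\sigma_ia_i\geq0$ for all $i\in H$.

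\begin{definition}[Favorable sets]
Fix an anchor $(H,a)$ and a level $v\in\R$. A set $S\subseteq[m]$ is \emph{favorable} if there exists $y'\in\R^{\bar S\setminus H}$ such that $\|y'\|\le1$ and $L_t(a+y')\le v$ for all $t\in[-4,3/\theta]$.
\end{definition}

\begin{proposition}\label{prop:local}
Algorithm~\ref{alg:local} uses $(n/\theta)^{O(1)}$ operations. Fix an anchor and a level $v$, and let $\calU$ be the family of sets that are not favorable. For all $\sigma$ outside a set of measure at most $90\,\theta^{-2}\mu(\calU)$, the output $x$ satisfies $f(x)\le v+2\theta$ with probability at least $1/2$.
\end{proposition}
\begin{proof}
The proof uses a version of~\eqref{eq:count} for approximate stationary points: see Appendix~\ref{app:local}.
\end{proof}

It is important that the factor $90\,\theta^{-2}$ does not depend on $n$.

\subsection{Choosing the anchor}

By~\eqref{eq:count}, the global minimizer for $\sigma$ is a local minimizer $x_S$ on some face $\calM_S$. To move it to another face $\calM_{S'}$, we set its coordinates in $S\setminus S'$ to zero. This costs little when those coordinates carry little weight. The next lemma describes what happens when such moves fail between two large families: many members of the first family must then put substantial weight on the same few coordinates.

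\begin{lemma}\label{lem:structure}
Let $0<\theta\le1$ and $K\geq1$. Let $\calB$ and $\calF$ be families of subsets of $[m]$, each of measure at least $e^{-K}$. To each $S\in\calB$ attach a vector $w_S\geq0$, supported in $S$, with $w_S([m])\le1$. Suppose that
\begin{equation}\label{eq:far}
w_S([m]\setminus S')\geq\theta\qquad\text{for all } S\in\calB\text{ and } S'\in\calF.
\end{equation}
Put $\ell=1024K/\theta^3$. Then there exists $G\subseteq[m]$ such that
\[
\mu\big\{S\in\calB:\ w_S(G)\geq\theta/8\text{ and } w_{S,i}\geq1/\ell\text{ for all } i\in G\big\}\geq e^{-8\ell/\theta}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:structure}.
\end{proof}

In the analysis, each application of the lemma adds weight $\theta/8$ to the anchor, so it can be applied at most $8/\theta$ times. The exponent $8\ell/\theta$ is linear in $K$ and independent of $m$. This is what makes the running time polynomial in $1/\delta$. The algorithm never constructs the families involved. They are large, so it reaches them by sampling.

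\begin{algorithm}[t]
\caption{Approximation scheme}\label{alg:scheme}
\KwIn{Data $A,b,\sigma$ with $\|A\|+\|b\|\le1$, tolerances $\epsilon,\delta$.}
Set $\theta=1/\lceil12/\epsilon\rceil$ and $D=(2^{15}\theta^{-4})^{8/\theta}\log(180/(\delta\theta^2))$\;
Add to $b$ a vector drawn uniformly from the ball of radius $\theta/2$\;
\For{each of $\lceil8(2e)^D\log(2/\delta)\rceil$ independent trials}{
Draw $S\subseteq[m]$ uniformly. Skip the trial if $\calM_S$ is empty\;
Draw $x$ uniformly among the local minimizers of $f$ on $\calM_S$\;
Draw $H$ uniformly among the subsets of $\{i\in[m]:x_i^2\geq1/D\}$, and set $a=(x)_H$\;
If $\sigma_ia_i\geq0$ for all $i\in H$, run Algorithm~\ref{alg:local} with anchor $(H,a)$\;
}
Return the point of least cost among $\sigma_1e_1$ and the outputs of the trials\;
\end{algorithm}

The local minimizers on a face are easy to list. Almost surely, the critical points on $\calM_S$ are the vectors $(\kappa I-A_{\bar S\bar S})^{-1}(b)_{\bar S}$ of norm one. The relevant $\kappa$ are roots of a polynomial of degree at most $2n$, and it remains to test the Hessian at each.

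\section{Applications and discussion}\label{sec:app}

\subsection{General linear inequalities}

For $B\in\R^{m\times n}$ and $c\in\R^m$, with any $m$, consider
\begin{equation}\label{eq:linear}
\min_{\|x\|=1}\ \tfrac12x^TAx+b^Tx\quad\text{subject to}\quad\sigma_i(Bx-c)_i\geq0\text{ for } i\in[m].
\end{equation}

\begin{corollary}\label{cor:linear}
Suppose $\|A\|+\|b\|\le1$, $\|B\|\le1$ and $\|c\|\le1$, and draw $\sigma$ uniformly. For $\epsilon,\delta\in(0,1/2]$, there is an algorithm with the following guarantee, which uses $(2/\delta)^{C'(\epsilon)}(m+n)^{O(1)}$ operations. With probability at least $1-\delta$, either~\eqref{eq:linear} is infeasible or the output is a unit vector $x$ with
\[
f(x)\le f_\sigma^*+\epsilon\qquad\text{and}\qquad\sum_{i=1}^m\min\{0,\sigma_i(Bx-c)_i\}^2\le\epsilon^2.
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:linear}.
\end{proof}

Appending one unused coordinate turns the ball into a sphere. Hence Theorem~\ref{thm:main} and Corollary~\ref{cor:linear} also hold with the constraint $\|x\|\le1$. If the rows of $[B\ c]$ are independent and each has a centrally symmetric law, their orientations are already uniformly random. After a common rescaling of the rows, the corollary then applies to any fixed cost.

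\subsection{Non-negative PCA}

Let $m=n$ and consider maximizing $x^TZx$ over $\Omega_\sigma$. Let $\lambda^+_\sigma$ and $\lambda^-_\sigma$ be the values of the best and the worst local maximizer. Let $\lambda_S$ be the top eigenvalue of $Z_{SS}$ and $x_S$ a unit eigenvector for it, with $\lambda_\emptyset=0$ and $x_\emptyset=0$.

\begin{proposition}\label{prop:pca}
The following hold for almost every symmetric $Z$, with $\sigma$ and $S$ uniform.
\begin{enumerate}
\item For any $T\subseteq\R$, the expected number of local maximizers with value in $T$ is $2\,\Prob(S\neq\emptyset,\ \lambda_S\in T)$. In particular, their expected total number is $2-2^{1-n}$.
\item For all $t\geq0$, we have $\Prob(\lambda_S>t)\le\Prob(\lambda_\sigma^+>t)\le2\,\Prob(\lambda_S>t)$.
\item If $0\preceq Z\preceq I$, then $\E(\lambda^+_\sigma-\lambda^-_\sigma)\le\big(8\,\E\sum_ix_{S,i}^4\big)^{1/2}$.
\end{enumerate}
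\end{proposition}
\begin{proof}
See Appendix~\ref{app:pca}.
\end{proof}

Suppose now that $Z$ is random, with a density invariant under conjugation by diagonal sign matrices. Averaging the proposition over $Z$ gives statements about the usual orthant $x\geq0$. By Proposition~\ref{prop:count}, they apply to any solver that returns a WSONC point. We give two examples.

First, let $\sqrt n\,Z$ be a Wigner matrix whose entries have a fixed symmetric density with variance one and finite fourth moment. Then $\lambda_S\to\sqrt2$ in probability~\cite{BY}. By the first item, with probability tending to one, \emph{every} local maximizer has value $\sqrt2+o(1)$. Montanari and Richard~\cite{MR} obtain this value for the global maximizer in the Gaussian case.

Second, let the density be orthogonally invariant and supported in $0\preceq Z\preceq I$. Given $S\ne\emptyset$, the vector $x_S$ is uniform on the sphere of $\R^S$ up to sign, so $\E\sum_ix_{S,i}^4=3/(|S|+2)$. Since $\E(|S|+1)^{-1}\le2/n$, the expected gap between the best and the worst local maximizer is at most $7/\sqrt n$, whatever the spectrum.

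\subsection{Biased signs}

\begin{theorem}\label{thm:hard}
Fix a rational $p\in[0,1]$ with $p\neq1/2$, and let the signs be independent with $\Prob(\sigma_i=1)=p$. There exists $\epsilon_p>0$ with the following property. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time Turing machine solves~\eqref{eq:qp} to within $\epsilon_p\|A\|$ with probability at least $1/2$ for every rational $A$. This holds even when $b=0$ and $m=n$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

The case $p=1$ is the worst-case problem. Its hardness follows from classical results~\cite{MSt,PY,ALMSS}, and a version appears in quantum complexity theory~\cite{BFM}. It also limits the dependence on $\delta$ in Theorem~\ref{thm:main}. A guarantee with $\delta=2^{-n}/3$ covers every orthant, so a running time polynomial in $n$ and $\log(1/\delta)$ should not be expected.

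\section{Conclusion}

For a quadratic cost on the sphere, sign constraints cause hardness of approximation only for rare orientations, whatever the cost. A local search with sampled anchors handles all the others. For non-negative PCA with delocalized face solutions, any solver that reaches a weak second-order point is enough. This gives a distribution-free setting in which the good behavior of local methods noted in~\cite{LB} can be proved.

The constants in Theorem~\ref{thm:main} are far too large for practice, and we have not carried out a rounding analysis or experiments. The model also excludes signals aligned with the constraints, such as the non-negative spike in the experiments of~\cite{LB}. We do not know whether the running time can be made polynomial in $1/\epsilon$. It would also be of interest to find similar schemes on other manifolds whose faces have few local minimizers.

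\appendix

\section{Proof of Proposition~\ref{prop:sphere}}\label{app:sphere}

\begin{proof}
Fix $S$ with $F=\bar S$ nonempty. On $\calM_S$, the gradients of the equality constraints are the vectors $e_i$, $i\notin F$, which are independent. A point $x\in\calM_S$ is critical if $\kappa x-A_{FF}x=(b)_F$ for some $\kappa$. Its multipliers are the numbers $(Ax+b)_i$, $i\notin F$.

Fix $A$, and consider the map $(x,\kappa)\mapsto\kappa x-A_{FF}x$ from $\calM_S\times\R$ to $\R^F$. By Sard's theorem, almost every $(b)_F$ is a regular value. All critical points are then nondegenerate, hence finite in number. For $i\in S$, the image of $\{x_i=0\}$ has measure zero. Finally, given $(b)_F$, the multiplier of index $i\notin F$ vanishes at some critical point for only finitely many values of $b_i$. This proves regularity for almost every $b$.

Now let $b=0$. For almost every $A$, each $A_{FF}$ has simple spectrum and shares no eigenvalue with a submatrix obtained by deleting one index. Indeed, the corresponding discriminants and resultants are nonzero polynomials, as is seen from an irreducible tridiagonal matrix with that index placed last. Simple spectrum gives nondegeneracy. A critical point with a zero coordinate or a zero multiplier would give a shared eigenvalue.

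Finally, local minimizers are strict for regular data. Three distinct points of the sphere $\calM_S$ lie on a circle contained in it. On that circle, $f$ is a trigonometric polynomial of degree at most two, which has at most two strict local minimizers.
\end{proof}

\section{Proof of Proposition~\ref{prop:local}}\label{app:local}

We first show that the approximate stationary points on one face serve only a bounded number of sign vectors on average. The Hessian may be singular.

\begin{lemma}\label{lem:robust}
Let $F\subseteq J\subseteq[n]$. Let $M$ be a symmetric operator on $\R^J$ with $\|M\|\le1$, and let $c\in\R^J$. Let $h\sim\mathcal N(0,s^2I)$ in $\R^J$, with $0<s\le1$, and let $0\le\eta\le s^3/(20480\,n^{5/2})$. Call $\sigma\in\{\pm1\}^J$ \emph{compatible} if there exists $y\in\R^F$ with $\|y\|\le1$ such that $g=My+c+h$ satisfies
\[
\|(g)_F\|\le\eta,\qquad\sigma_iy_i\geq0\text{ for } i\in F,\qquad\sigma_ig_i\geq-\eta\text{ for } i\in J\setminus F.
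\]
Then the expected number of compatible sign vectors is at most $e$.
\end{lemma}

\begin{proof}
Put $\rho=s/(16n)$ and $\gamma=\rho s/(20\sqrt n)$, so that $\eta\le\rho\gamma/4$. Let $W\subseteq\R^F$ be spanned by the eigenvectors of $M_{FF}$ with eigenvalues in $[-\gamma,\gamma]$. Let $P$ be the orthogonal projector onto $W$, and $r=\dim W$. With $F'=J\setminus F$, define a linear map on $\R^J=\R^F\times\R^{F'}$ by
\[
\Lambda(u,u')=\big((M_{FF}+P)u,\ M_{F'F}u-u'\big).
\]
The eigenvalues of $M_{FF}+P$ have modulus between $\gamma$ and $2$, and at least $1/2$ on $W$. Hence $\Lambda$ is invertible, $\|\Lambda\|\le4$, and
\[
\|\Lambda^{-1}z\|\le2\|z\|/\gamma\text{ for } z\in\R^F,\qquad\|\Lambda^{-1}z\|\le4\|z\|\text{ for } z\in W.
\]

Let $\sigma$ be compatible, with witness $y$. Since $P(c+h)=P(g)_F-PM_{FF}y$, the event
\[
\mathcal A=\{\|P(c+h)\|\le2\gamma\}
\]
holds. Bounding the Gaussian density in each coordinate of $W$ gives $\Prob(\mathcal A)\le(2\gamma/s)^r$. Moreover,
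\[
\Lambda\big(y,(g)_{F'}\big)=Py-c-h+(g)_F.
\]
For $\xi\in W$, define $u(\xi)=\Lambda^{-1}(\xi-c-h)$. If $\|\xi-Py\|\le\rho$, then $u(\xi)$ is within $4\rho+2\eta/\gamma$ of $(y,(g)_{F'})$. Therefore
\begin{equation}\label{eq:nearsign}
\sigma_iu(\xi)_i\geq-5\rho\quad\text{for all } i\in J.
\end{equation}

Now let $\xi$ be a standard Gaussian vector in $W$, independent of $h$. For $r\geq1$, the ball of radius $\rho$ about $Py$ contains a cube of side $2\rho/\sqrt n$, on which the density of $\xi$ is at least $e^{-2}(2\pi)^{-r/2}$. Thus, for every $r\geq0$, each compatible $\sigma$ satisfies~\eqref{eq:nearsign} with probability at least $(\rho/(10\sqrt n))^r$ over $\xi$. The number of sign vectors that satisfy~\eqref{eq:nearsign} is
\[
\nu=\prod_{i\in J}\big(1+\mathbf 1\{|u(\xi)_i|\le5\rho\}\big).
\]
So the expected number of compatible vectors is at most $(10\sqrt n/\rho)^r\,\E[\mathbf 1_{\mathcal A}\,\nu]$.

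Condition on $Ph$, which determines $\mathcal A$. Then $\xi-h$ is Gaussian with covariance $P+s^2(I-P)\succeq s^2I$. Hence $u(\xi)$ is Gaussian with covariance at least $(s/4)^2I$. Write it as the sum of an $\mathcal N(0,(s/4)^2I)$ vector and an independent vector, and condition on the latter too. The factors of $\nu$ become independent, each with mean at most $1+16\rho/s=1+1/n$. Therefore $\E[\nu\mid Ph]\le e$, and the expected count is at most
\[
e\left(\frac{10\sqrt n}{\rho}\cdot\frac{2\gamma}{s}\right)^r=e.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
By Markov's inequality, $\|h\|\le\theta^2/20$ with probability at least $3/4$. Otherwise the algorithm stops at once, so assume this bound for now. We have $|t|\le3/\theta$ in every round. Thus $\|\nabla^2\phi_t\|\le1$, and $\phi_t$ is $1$-Lipschitz on $\{y:\|a+y\|\le1\}$.

\emph{Running time.} For a projected gradient step, $\phi_t(y+\tau d)\le\phi_t(y)-(\tau-\tau^2/2)\|d\|^2$ for $\tau\in[0,1]$. For a curvature step, $\phi_t(y+\tau d)\le\phi_t(y)-\tau^2\zeta^3/2$. The latter step respects the signs because $|y_i|>\zeta$ on $S$. So partial steps do not increase $\phi_t$, and full steps decrease it by at least $\zeta^3/2$. A round therefore has at most $4\zeta^{-3}$ full steps. There are at most $8\theta^{-2}$ rounds.

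\emph{The end of a round.} Suppose round $t$ ends at $y$, on the set $S$. Write $F=\bar S$, $g=\nabla\phi_t(y)$ and $d=\Pi(y-g)-y$, so that $\|d\|<\zeta$. For $i\in F$ the projection is inactive, hence $d_i=-g_i$. For $i\in J\setminus F$ we have $\sigma_ig_i\geq-\sigma_id_i\geq-\zeta$. Let $\bar y=(y)_F$ and $\eta=2\zeta\sqrt n$. Then $\|\bar y-y\|\le\eta/2$, so $\bar g=\nabla\phi_t(\bar y)$ satisfies
\begin{equation}\label{eq:stat}
\|(\bar g)_F\|\le\eta,\qquad\sigma_i\bar g_i\geq-\eta\text{ for } i\in J\setminus F.
\end{equation}
Suppose in addition that $S$ is favorable, with witness $y'$. The vector $y'-\bar y$ lies in $\R^F$ and has norm at most $2$. By~\eqref{eq:stat} and the stopping test on the Hessian,
\[
\phi_t(y')\geq\phi_t(\bar y)-2\eta-2\zeta\geq\phi_t(y)-4\eta.
\]
Since $\eta\le\theta^2/40$, it follows that
\begin{equation}\label{eq:endround}
L_t(a+y)\le L_t(a+y')+\tfrac5\theta(4\eta+2\|h\|)\le v+\theta.
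\end{equation}

\emph{Quality of the output.} We may assume that some favorable set exists, since the claim is otherwise empty. Let $y'$ be a witness, and put $T=3/\theta$. As $a^Ty'=0$,
\[
L_T(a+y')-L_T(a)\geq-2\|y'\|+\tfrac{T-1}2\|y'\|^2\geq-\tfrac2{T-1}\geq-\theta.
\]
So the first round starts with $L_T\le v+\theta$.

Suppose that every completed round ends on a favorable set. Lowering $t$ by $\theta$ raises $L_t$ by at most $\theta/2$. By~\eqref{eq:endround}, every round then starts with $L_t\le v+3\theta/2$. If the algorithm returns a point $x$ during round $t$, then $\|x\|=1$ and
\[
f(x)=L_t(x)\le v+\tfrac{3\theta}2+\tfrac5\theta\cdot2\|h\|\le v+2\theta.
\]
Otherwise, the last round ends at a point $z$ of the unit ball with $L_{-4}(z)\le v+\theta$. The output $x$ is at distance $1-\|z\|$ from $z$, so $f(x)\le f(z)+2(1-\|z\|)\le L_{-4}(z)\le v+\theta$.

\emph{Probability of an unfavorable set.} Whether a set is favorable depends only on its intersection with $[m]\setminus H$. The rounds depend on $\sigma$ only through the same indices. Fix $t$ and $S\subseteq[m]\setminus H$. If round $t$ ends on $S$, then by~\eqref{eq:stat} the signs on $[m]\setminus H$ extend to a compatible vector in the sense of Lemma~\ref{lem:robust}. Here $M=\nabla^2\phi_t$, and $\eta=s^3/(32000\,n^{5/2})$ is admissible. This event thus has probability at most $e\,2^{-(m-|H|)}$ over $\sigma$ and $h$.

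Summing over $t$ and over unfavorable $S$, some round ends on an unfavorable set with probability at most $8e\,\theta^{-2}\mu(\calU)$. By Markov's inequality, the conditional probability given $\sigma$ is at most $1/4$, except on a set of measure at most $32e\,\theta^{-2}\mu(\calU)\le90\,\theta^{-2}\mu(\calU)$. For all other $\sigma$, the algorithm succeeds with probability at least $3/4-1/4$.
\end{proof}

\section{Proof of Lemma~\ref{lem:structure}}\label{app:structure}

\begin{proof}
Put $k=128K/\theta^2$, so that $\ell=8k/\theta$. Draw $(S,R)$ as in Proposition~\ref{prop:hyp}, with $\gamma=\theta/4$. Write $\E_\calB$ and $\Prob_\calB$ for expectation and probability conditioned on $S\in\calB$. Define
\[
\bar w_R=\E_\calB[w_S\mid R],\qquad U_R=\{i:\bar w_{R,i}\geq1/k\}.
\]
Then $|U_R|\le k$, and the restriction of $\bar w_R$ to $[m]\setminus U_R$ has norm at most $k^{-1/2}$.

We first show that $U_R$, which depends only on the noisy copy $R$, captures a substantial part of $w_S$. By definition of the convex distance, for each $R$ there exists $S'\in\calF$ with
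\[
\bar w_R\big((R\,\triangle\,S')\setminus U_R\big)\le k^{-1/2}d(R,\calF).
\]
Averaging~\eqref{eq:far} over $S$ given $R$ yields
\begin{equation}\label{eq:split}
\theta\le\bar w_R([m]\setminus S')\le\bar w_R([m]\setminus R)+\bar w_R(U_R)+k^{-1/2}d(R,\calF).
\end{equation}
Since $w_S$ is supported in $S$, the first term on the right has mean $\E_\calB\,w_S([m]\setminus R)\le\theta/4$. Under $\Prob_\calB$, the law of $R$ has density at most $e^K$ with respect to $\mu$. Proposition~\ref{prop:tal} then gives $\E_\calB\exp(d(R,\calF)^2/4)\le e^{2K}$. By Jensen's inequality, the last term of~\eqref{eq:split} has mean at most $\sqrt{8K/k}=\theta/4$. Therefore
\[
\E_\calB\,w_S(U_R)=\E_\calB\,\bar w_R(U_R)\geq\theta/2.
\]
For $S\in\calB$, let $T_S=\{i:w_{S,i}\geq1/\ell\}$. Then $|T_S|\le\ell$ and $w_S(U_R\setminus T_S)\le k/\ell=\theta/8$. The variable $w_S(U_R\cap T_S)$ is thus at most $1$ and has mean at least $3\theta/8$. Hence
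\begin{equation}\label{eq:capture}
\Prob_\calB\big(w_S(U_R\cap T_S)\geq\theta/8\big)\geq\theta/4.
\end{equation}

We now show that a set which can be predicted from a noisy copy cannot be rare. For $G\subseteq[m]$, let
\[
\mathcal E_G=\{S\in\calB:G\subseteq T_S,\ w_S(G)\geq\theta/8\},\qquad\mathcal G_G=\{R:G\subseteq U_R\},
\]
and let $\beta=\max_G\mu(\mathcal E_G)$. Each $S$ belongs to at most $2^\ell$ of the families $\mathcal E_G$, and each $R$ to at most $2^k$ of the families $\mathcal G_G$. On the event in~\eqref{eq:capture}, the set $G=U_R\cap T_S$ satisfies $S\in\mathcal E_G$ and $R\in\mathcal G_G$. Also, $1/(2-2\gamma)\geq1/2+\theta/8$. Proposition~\ref{prop:hyp} and the Cauchy--Schwarz inequality give
\[
\frac\theta4e^{-K}\le\sum_G\Prob(S\in\mathcal E_G,\ R\in\mathcal G_G)\le\beta^{\theta/8}\sum_G\sqrt{\mu(\mathcal E_G)\mu(\mathcal G_G)}\le\beta^{\theta/8}\,2^{(k+\ell)/2}.
\]
Finally, $K+\log(4/\theta)+\frac12(k+\ell)\log2\le\ell$. Thus $\beta\geq e^{-8\ell/\theta}$, as claimed.
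\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
The output is always feasible. The operation count follows from Proposition~\ref{prop:local} and the value of $D$. Condition on the perturbation of $b$, and let $f$ denote the perturbed cost from now on. The data are almost surely regular by Proposition~\ref{prop:sphere}. The perturbation changes each cost by at most $\theta/2$, and $12\theta\le\epsilon$. So it suffices to reach $f^*_\sigma+11\theta$.

Let $\pi(\sigma)$ be the probability that one trial outputs a feasible point of cost at most $f^*_\sigma+11\theta$. Define
\[
\pi_0=\tfrac18(2e)^{-D},\qquad\Sigma=\{\sigma:\pi(\sigma)<\pi_0\}.
\]
For $\sigma\notin\Sigma$, all trials fail with probability at most $\delta/2$. It remains to prove that $\mu(\Sigma)\le\delta/2$. Suppose not.

\emph{From signs to faces.} Choose a global minimizer for each $\sigma\in\Sigma$. By Proposition~\ref{prop:count}, these points are distinct, and each is a local minimizer on one face. By Proposition~\ref{prop:sphere}, a face receives at most two of them. Keep one point $x_S$ for each face that occurs, and call its sign vector $\sigma(S)$. The map $S\mapsto\sigma(S)$ is injective, and its domain has measure greater than $\delta/4$. The costs lie in $[-2,2]$. Hence there are a number $v_0$ and a subfamily $\calB_0$ of measure at least $\delta\theta/16$ such that
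\[
f(x_S)=f^*_{\sigma(S)}\in[v_0,v_0+\theta]\qquad\text{for all } S\in\calB_0.
\]

\emph{The induction.} Let $K_j=(2^{15}\theta^{-4})^j\log(180/(\delta\theta^2))$, so that $K_j\le D$ for $j\le8/\theta$. For $j=0,1,\dots,8/\theta+1$, we construct a set $H_j\subseteq[m]$ and a family $\calB_j\subseteq\calB_0$ of measure at least $e^{-K_j}$. They will satisfy, for all $S,\tilde S\in\calB_j$:
\begin{enumerate}
\item[(a)] $x_{S,i}^2\geq1/K_j$ for all $i\in H_j$;
\item[(b)] $x_S$ and $x_{\tilde S}$ have the same signs on $H_j$, and $\|(x_S-x_{\tilde S})_{H_j}\|\le\theta^2$;
\item[(c)] $\|(x_S)_{H_j}\|^2\geq j\theta/8$.
\end{enumerate}
For the last value of $j$, property (c) contradicts $\|x_S\|=1$, which will finish the proof. For $j=0$, take $H_0=\emptyset$.

Suppose stage $j\le8/\theta$ is complete. For $S\in\calB_j$, let $w_{S,i}=x_{S,i}^2$ for $i\in[m]\setminus H_j$, and $w_{S,i}=0$ for $i\in H_j$. Define
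\[
\calF=\{S'\subseteq[m]:\ w_S([m]\setminus S')>\theta\text{ for all } S\in\calB_j\}.
\]

\emph{Sets outside $\calF$ are favorable.} Fix $\tilde S\in\calB_j$. Consider the anchor $(H_j,a)$ with $a=(x_{\tilde S})_{H_j}$, and the level $v=v_0+9\theta$. Let $S'\notin\calF$. There exists $S\in\calB_j$ such that $z=(x_S)_{S\setminus(S'\cup H_j)}$ satisfies $\|z\|^2\le\theta$. Since $x_S$ is critical on $\calM_S$, we have $(\nabla f(x_S))_{\bar S}=\kappa x_S$ with $|\kappa|\le2$. For $t\geq-4$,
\[
L_t(x_S-z)=f(x_S)-\kappa\|z\|^2+\tfrac12z^TAz-\tfrac t2\|z\|^2\le f(x_S)+\tfrac92\theta.
\]
Let $y'=x_S-z-(x_S)_{H_j}$. Then $y'\in\R^{\bar{S'}\setminus H_j}$ and $\|y'\|\le1$. By (b), the point $a+y'$ is within $\theta^2$ of $x_S-z$. For $t\in[-4,3/\theta]$, this displacement changes $L_t$ by at most
\[
(2+3/\theta)\theta^2+\tfrac12(1+3/\theta)\theta^4\le\tfrac72\theta.
\]
Thus $L_t(a+y')\le f(x_S)+8\theta\le v$, and $S'$ is favorable.

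\emph{The family $\calF$ is large.} Suppose that $\mu(\calF)<e^{-2K_j}$. Since $e^{-K_j}\le\theta^2/180$, this gives $90\,\theta^{-2}\mu(\calF)\le\mu(\calB_j)/2$. The set $\Sigma_j=\{\sigma(S):S\in\calB_j\}$ has measure $\mu(\calB_j)$.

Call a pair $(\sigma,\tilde S)\in\Sigma_j\times\calB_j$ good if Algorithm~\ref{alg:local}, run with signs $\sigma$ and anchor $(H_j,(x_{\tilde S})_{H_j})$, reaches cost at most $v_0+11\theta$ with probability at least $1/2$. By Proposition~\ref{prop:local}, each $\tilde S$ forms a good pair with at least half of $\Sigma_j$. So some $\sigma\in\Sigma_j$ forms a good pair with at least half of $\calB_j$. By (b), all these anchors have the signs prescribed by $\sigma$. Also, $v_0\le f_\sigma^*$.

Consider one trial for this $\sigma$. It draws such a set $\tilde S$ with probability at least $e^{-D}/2$. It then draws the point $x_{\tilde S}$ with probability at least $1/2$. This point has at most $D$ coordinates whose squares reach $1/D$, and they include $H_j$ by (a). So the trial draws $H_j$ with probability at least $2^{-D}$. The local search then succeeds with probability at least $1/2$. Altogether $\pi(\sigma)\geq\pi_0$, contrary to $\sigma\in\Sigma$. Hence $\mu(\calF)\geq e^{-2K_j}$.

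\emph{Enlarging the anchor.} Apply Lemma~\ref{lem:structure} to $\calB_j$ and $\calF$ with $K=2K_j$, so that $\ell=2048K_j/\theta^3$. It gives a set $G$ and a subfamily $\calB'\subseteq\calB_j$ of measure at least $e^{-8\ell/\theta}$. The set $G$ is disjoint from $H_j$, where the weights vanish. Let $H_{j+1}=H_j\cup G$. For $S\in\calB'$, property (c) holds with $j+1$, and $x_{S,i}^2\geq1/\ell$ on $H_{j+1}$. This gives (a), as well as $|H_{j+1}|\le\ell$.

The unit ball of $\R^{H_{j+1}}$ is covered by at most $(5/\theta^2)^\ell$ balls of radius $\theta^2/2$. Splitting by signs, we partition it into at most $(10/\theta^2)^\ell\le e^{8\ell/\theta}$ cells, each of diameter at most $\theta^2$ and contained in one orthant. Let $\calB_{j+1}$ consist of the sets $S\in\calB'$ for which $(x_S)_{H_{j+1}}$ lies in the most popular cell. Then (b) holds, and
\[
\mu(\calB_{j+1})\geq e^{-16\ell/\theta}=e^{-K_{j+1}}.
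\]
This completes the induction and the proof.
\end{proof}

\section{Proof of Corollary~\ref{cor:linear}}\label{app:linear}

\begin{proof}
Define
\[
U=\begin{pmatrix}B/2\\ B/2\\ (I-B^TB/2)^{1/2}\end{pmatrix},\qquad y_0=\begin{pmatrix}-c/2\\ c/2\\ 0\end{pmatrix},\qquad r=\sqrt{1+\|y_0\|^2}<\tfrac54.
\]
Then $U^TU=I$ and $U^Ty_0=0$. The map $x\mapsto Ux+y_0$ sends the unit sphere into the sphere of radius $r$, and its first $m$ coordinates are $(Bx-c)/2$. With $\beta=1024/\epsilon^2$, consider minimizing the quadratic
\[
\tilde f(y)=f(U^Ty)+\beta\,\|y-UU^Ty-y_0\|^2
\]
subject to $\|y\|=r$ and $\sigma_iy_i\geq0$ for $i\in[m]$. Up to scaling and an additive constant, this is an instance of~\eqref{eq:qp} with data of norm $O(\beta)$. If~\eqref{eq:linear} is feasible, the new optimal value is at most $f^*_\sigma\le1$. Theorem~\ref{thm:main}, with accuracy of order $\epsilon^3$, solves the new problem to within $\epsilon/2$ with probability at least $1-\delta$.

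Suppose both events hold, and let $y$ be the output. Put $x'=U^Ty$, $\hat y=Ux'+y_0$ and $d=\|y-\hat y\|$. Since $f(x')\geq-5/4$, we have $\beta d^2\le4$, that is, $d\le\epsilon/16$. Moreover,
\[
\big|\|x'\|^2-1\big|=\big|\|\hat y\|^2-\|y\|^2\big|\le3d.
\]
So $x=x'/\|x'\|$ is within $3d$ of $x'$. It follows that $f(x)\le f(x')+6d\le f_\sigma^*+\epsilon$. The vector $Bx-c$ is within $5d\le\epsilon$ of twice the first block of $y$, which has the required signs.
\end{proof}

\section{Proof of Proposition~\ref{prop:pca}}\label{app:pca}

\begin{proof}
For regular data and $S\ne\emptyset$, the local maximizers on $\calM_S$ are $\pm x_S$. The first item, and the upper bound in the second, follow from~\eqref{eq:count}.

For the lower bound, we show that any set $X\subseteq\calM$ meets $\Omega_\sigma$ for at least as many $\sigma$ as it meets $\calM_S$ for sets $S$. The argument is the usual proof of the reverse Sauer inequality~\cite{BR}, by induction on $m$. The case $m=0$ is trivial. Fix the first $m-1$ signs, and let $\Omega'$ be the set they define. The number of values of $\sigma_m$ for which $X$ meets $\Omega_\sigma$ is at least
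\[
\mathbf 1\{X\text{ meets }\Omega'\}+\mathbf 1\{X\cap\{g_m=0\}\text{ meets }\Omega'\}.
\]
Sum over the first $m-1$ signs and apply the induction hypothesis to both terms. They account for the faces with $m\in S$ and with $m\notin S$, respectively. Now take $X=\{x\in\calM:x^TZx>t\}$.

For the third item, $\lambda_\sigma^+-\lambda_\sigma^-$ is at most the sum of $|x^TZx-\E\lambda_S|$ over all local maximizers $x$. By~\eqref{eq:count}, its mean is at most $2\sqrt{\operatorname{Var}\lambda_S}$. For $i\in S$, let $x'=x_S-x_{S,i}e_i$. Since $\|x'\|\le1$ and $0\preceq Z\preceq I$,
\[
\lambda_S\geq\lambda_{S\setminus\{i\}}\geq x'^TZx'=\lambda_S-2\lambda_Sx_{S,i}^2+Z_{ii}x_{S,i}^2\geq\lambda_S-2x_{S,i}^2.
\]
The Poincar\'e inequality on the cube~\cite[Section~2.3]{OD} now gives
\[
\operatorname{Var}\lambda_S\le\tfrac12\,\E\sum_{i\in S}(\lambda_S-\lambda_{S\setminus\{i\}})^2\le2\,\E\sum_ix_{S,i}^4.\qedhere
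\]
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\begin{proof}
By~\cite{PY,ALMSS}, there are constants $\Delta$ and $c_0\in(0,1)$ for which the following is NP-hard. Given an integer $\alpha$ and a graph with $N$ vertices and maximum degree at most $\Delta$, decide whether its independence number $\alpha^*$ is at least $\alpha$ (yes) or at most $(1-c_0)\alpha$ (no). We may assume that $\alpha\geq N/(\Delta+1)$ and that $c_0$ is rational.

Let $\Gamma$ be the adjacency matrix. The Motzkin--Straus theorem~\cite{MSt} states that $(\mathbf 1^Tu)^2\le\alpha^*u^T(I+\Gamma)u$ for all $u\geq0$. Put
\[
Q=\frac{\alpha^{-1}\mathbf 1\mathbf 1^T-I-\Gamma}{2\Delta+2},\qquad c=\frac{c_0}{2\Delta+2},
\]
so that $\|Q\|\le1$. In the yes case, the indicator $u$ of an independent set of size $\alpha$ satisfies $u^TQu=0$. In the no case, $u^TQu\le-c\|u\|^2$ for all $u\geq0$. This settles $p=1$. By the symmetry $x\mapsto-x$, it remains to treat $1/2<p<1$.

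Split an arbitrary $u$ into its positive and negative parts, $u=u_+-u_-$. In the no case,
\[
u^TQu\le-c\|u_+\|^2+2\|u_+\|\|u_-\|+\|u_-\|^2\le-\tfrac c2\|u\|^2+\tfrac4c\|u_-\|^2.
\]
Let $\kappa=(2p-1)/(1-p)$, $\tau=c\min\{\kappa,1\}/8$ and $Z_0=I+\tau Q\succ0$. It follows that
\begin{equation}\label{eq:ratio}
\max_{u\neq0}\frac{u^TZ_0u}{\|u\|^2+\kappa\|u_-\|^2}
\end{equation}
is at least $1$ in the yes case and at most $1-\tau c/2$ in the no case.

Now replace each coordinate by a block of $N$ copies: let $n=N^2$, $Z=Z_0\otimes(\mathbf 1\mathbf 1^T/N)$ and $A=-Z$. Then $\|A\|\le2$ and $x^TZx=u^TZ_0u$, where $\sqrt N\,u_j$ is the sum of the entries of $x$ in block $j$. Let $p_j$ be the fraction of positive signs in that block. By Hoeffding's inequality, $\max_j|p_j-p|\to0$ in probability.

Among the vectors with the prescribed signs that produce a given $u$, the least squared norm is
\[
\sum_j\left(\frac{(u_+)_j^2}{p_j}+\frac{(u_-)_j^2}{1-p_j}\right)=\frac{1+o(1)}{p}\big(\|u\|^2+\kappa\|u_-\|^2\big).
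\]
Hence the maximum of $x^TZx$ over $\Omega_\sigma$ is $p+o(1)$ times~\eqref{eq:ratio}, with probability tending to one. The optimal costs in the two cases thus differ by at least $p\tau c/4-o(1)$. An algorithm as in the statement, with $\epsilon_p=p\tau c/20$, would distinguish them with bounded error after a constant number of repetitions.
\end{proof}

\end{document}
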